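\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the Sum Capacity of the Downlink-Limited Y-Channel: A Sharp Threshold for Weak Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Y-channel is studied, in which $K\geq3$ users exchange private messages through a relay and may adapt their signals to what they have received. The gains are ordered as $|h_1|\geq|h_2|\geq\dots$, and $C^\star$ denotes the sum of the capacities of the links from the relay to users 1 and 2. If $|h_2|\geq2|h_3|$, the sum-capacity is shown to be at most $C^\star$, for all powers and any number of users. If in addition the user power $P$ and the relay power $P_r$ satisfy $h_2^2P\geq1+h_1^2P_r$, the sum-capacity equals $C^\star$ and is attained by serving users 1 and 2 only. The constant 2 is best possible. Whenever $|h_2|<2|h_3|$, an adaptive scheme exceeds $C^\star$ by a constant when $P_r$ is large and $P$ is sufficiently larger, whereas non-adaptive encoders never exceed $C^\star$. For three users with $P=P_r$ and $h_2^2<h_1^2<h_2^2+h_3^2$, the same threshold decides whether $C^\star$ can be exceeded at high power. When it cannot, the sum-capacity is determined to within $O(P^{-1/2})$.
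\end{abstract}

\section{Introduction}
In a multi-way network every terminal both transmits and receives, so its input may depend on its past outputs. Shannon distinguished such adaptive encoders from restricted ones, which use only the messages \cite{Shannon}. On the Gaussian two-way channel the distinction does not affect capacity \cite{Han}. When two users communicate through a relay, restricted lattice encoders come within half a bit of the cut-set bound \cite{NCL}.

The Y-channel has three users around the relay, with one message for each ordered pair of users. It was introduced with multiple antennas in \cite{LeeLim}. Chaaban, Sezgin and Avestimehr \cite{CSA11} studied the single-antenna case. They proved genie-aided upper bounds and showed that, with equal powers, serving only the two strongest users is optimal to within $5/2$ bits. In \cite{CSA13} they reduced the gap to 2 bits and obtained a gap of $2\log_2(K-1)$ bits for $K$ users. The three-user capacity region is also known to within a constant \cite{CS15}. The role of adaptation in related networks is examined in \cite{ChengDevroye,CMSM}. To our knowledge, the sum-capacity with adaptive encoders has not been found exactly for any Y-channel with three nonzero gains.

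The obstacle is feedback. The downlink is a broadcast channel whose receivers can report their noise to the relay. Feedback enlarges the capacity region of this channel \cite{OzarowLeung}. With two receivers and perfect feedback, it is asymptotically as good for the sum-rate as letting the receivers pool their outputs, however unequal they are \cite{GLSW}. Accordingly, the downlink bound of \cite[Lemma 1]{CSA11} gives the sum-rate bound
\begin{align}
\label{Genie}
C\big((h_1^2+h_3^2)P_r\big)+C\big((h_2^2+h_3^2)P_r\big),
\end{align}
in which the weakest user strengthens both of the others.

In this paper, we determine exactly when $h_3$ can be deleted from (\ref{Genie}), that is, when the sum-capacity is bounded at all powers by
\begin{align}
\label{Cstar}
C^\star\triangleq C(h_1^2P_r)+C(h_2^2P_r).
\end{align}
This is so if and only if $|h_2|\geq2|h_3|$. The condition is the same for any number of users, even when the weak users together are much stronger than user 1. Under this condition, and with an uplink satisfying $h_2^2P\geq1+h_1^2P_r$, two-way relaying between users 1 and 2 achieves $C^\star$ and so cannot be improved at all. When the condition fails, we construct an adaptive scheme that beats $C^\star$, and hence every restricted scheme, at suitably large powers. We also show that the threshold persists in the equal-power setting of \cite{CSA11} when $h_2^2<h_1^2<h_2^2+h_3^2$.

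The upper bound compares every user with one virtual receiver that gives no feedback. Auxiliary receivers are used systematically in \cite{GohariNair}. Our comparison rests on Talagrand's inequality \cite{Talagrand}, applied one coordinate at a time in the manner of Marton \cite{Marton86}. Transportation inequalities have served in converses for interference channels \cite{PolyanskiyWu} and relay channels \cite{BaiWuOzgur}, and our scalar Lemma \ref{Scalar} is close to the information-constrained inequality of \cite{BaiWuOzgur}. What feedback requires in addition is a coupling built backward in time. The lower bound combines Marton coding \cite{Marton79} with dirty-paper coding \cite{Costa}. Marton coding with feedback goes back to \cite{ShayevitzWigger}, and amplified retransmission of past noise to \cite{OzarowLeung,GLSW}.

Section \ref{Model} fixes the model. Section \ref{Upper} contains the upper bound and Section \ref{Lower} the adaptive scheme. Equal powers are treated in Section \ref{Equal}, and Section \ref{Summary} concludes. We write $x_i^n=(x_i,\dots,x_n)$, $x^n=x_1^n$, $C(x)=\frac12\ln(1+x)$ and $[x]^+=\max\{0,x\}$. Rates are in nats unless stated otherwise.

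\section{System Model}
\label{Model}
There are $K\geq3$ users and one relay, all full-duplex; the model of \cite{CSA11} is the case $K=3$. For each $j\neq k$, user $j$ has a message $m_{jk}$ of rate $R_{jk}$ for user $k$. The messages are independent and uniform, and $\vec{m}$ denotes all of them. At time $i$ the relay receives
\begin{align}
Y_{ri}=\sum_{j=1}^Kh_jX_{ji}+Z_{ri},\qquad Z_{ri}\sim\cN(0,1),
\end{align}
and sends a function $X_i$ of $Y_r^{i-1}$. User $k$ receives $h_kX_i$ in unit-variance Gaussian noise. We divide this output by $h_k$ and write it as
\begin{align}
Y_{ki}=X_i+Z_{ki},\qquad Z_{ki}\sim\cN(0,N_k),\quad N_k=1/h_k^2.
\end{align}
All noises are independent across nodes and time. The gains are real and satisfy
\begin{align}
|h_1|\geq|h_2|\geq\dots\geq|h_K|>0.
\end{align}
The expected power, averaged over the block, is at most $P$ at each user and at most $P_r$ at the relay. User $k$ decodes the set $M_k=\{m_{jk}:j\neq k\}$ from $Y_k^n$ and its own messages.

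\begin{definition}
With \emph{general} encoders, $X_{ji}$ is a function of the messages of user $j$ and of $Y_j^{i-1}$. With \emph{restricted} encoders it is a function of those messages only. The corresponding suprema of $R_\Sigma=\sum_{j\neq k}R_{jk}$ under vanishing average error probability are denoted $C_g$ and $C_r$.
\end{definition}

\section{Upper Bound}
\label{Upper}
Fix a code of length $n$ with general encoders. Collect the noises at time $i$ in $\omega_i=(Z_{ri},Z_{1i},\dots,Z_{Ki})$ and put $\cH_i=(\vec{m},\omega^i)$. The relay input $X_i$ is a function of $\cH_{i-1}$. This is the only property of the uplink that we use.

We add a virtual receiver with output
\begin{align}
T_i=X_i+\tilde Z_i,\qquad \tilde Z_i\sim\cN(0,\tilde N),
\end{align}
where $\tilde Z^n$ is i.i.d. and independent of $\cH_n$. For a set $V$ of messages, let
\begin{align}
J_k(V)&=h(Y_k^n|V)-h(Z_k^n),\\
J(V)&=h(T^n|V)-h(\tilde Z^n).
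\end{align}
Since $Z_{ki}$ is independent of $\cH_{i-1}$, the chain rule and the power constraint give
\begin{align}
\label{JBound}
0\leq J_k(V)\leq nC(h_k^2P_r).
\end{align}
Likewise $0\leq J(V)\leq nC(P_r/\tilde N)$. We measure how much the relay reveals about the noises by
\begin{align}
\Lambda&=I(\omega^n;T^n|\vec{m})=J(\vec{m}),\\
\lambda_k&=\sum_{i=1}^nI(Z_{ki};T_{i+1}^n|\cH_{i-1}).
\end{align}
Two lemmas prepare the bound. The first shows that $\Lambda$ is a budget shared by all users.

\begin{lemma}
\label{Budget}
We have $\sum_{k=1}^K\lambda_k\leq\Lambda$.
\end{lemma}
\begin{proof}
Given $\cH_{i-1}$, the components of $\omega_i$ are independent. Hence
\begin{align*}
\sum_{k=1}^KI(Z_{ki};T_{i+1}^n|\cH_{i-1})\leq I(\omega_i;T^n|\vec{m},\omega^{i-1}).
\end{align*}
Summing over $i$ proves the claim.
\end{proof}

Without feedback, a user would be better or worse than the virtual receiver according to its noise variance. The second lemma shows that feedback upsets this order by at most $2\lambda_k$, provided that the variances differ by a factor of at least 2.

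\begin{lemma}
\label{Compare}
Let $M$ and $V$ be disjoint sets of messages. If $N_k\geq2\tilde N$, then
\begin{align}
\label{Weak}
I(M;Y_k^n|V)\leq I(M;T^n|V)+2\lambda_k.
\end{align}
If $N_k\leq\tilde N/2$, then
\begin{align}
\label{Strong}
J(V)\leq J_k(V)+2\lambda_k.
\end{align}
\end{lemma}
\begin{proof}
We construct a copy of $T^n$ whose difference from $Y_k^n$ carries little information about the copy and the messages. The construction is in Appendix \ref{CompareProof}.
\end{proof}

The budget $\Lambda$ is lost once at each of the two strong users, and this pays for the factor 2 in Lemma \ref{Compare}.

\begin{theorem}
\label{Converse}
If $|h_2|\geq2|h_3|$, then $C_g\leq C^\star$ for all $K\geq3$, $P$ and $P_r$.
\end{theorem}
\begin{proof}
Take $\tilde N=2N_2$. Then (\ref{Strong}) holds for $k=1,2$, and (\ref{Weak}) holds for every $k\geq3$ because $N_k\geq4N_2$.

We divide the messages for the weak users into two groups, extending the three-rate groupings of \cite{CSA11}. For $k\geq3$, split $M_k$ into
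\begin{align*}
A_k&=\{m_{jk}:j=1\text{ or }3\leq j<k\},\\
B_k&=\{m_{jk}:j=2\text{ or }j>k\}.
\end{align*}
Let $A=\bigcup_kA_k$ and $B=\bigcup_kB_k$, with complements $A^c$ and $B^c$ in $\vec{m}$. For $K=3$, these are $A=\{m_{13}\}$ and $B=\{m_{23}\}$.

No message in $A$ is sent by user 2 or intended for it. By Fano's inequality, with $\epsilon_n\to0$,
\begin{align}
H(M_2)-n\epsilon_n&\leq I(M_2;Y_2^n|A^c\setminus M_2)\nonumber\\
&=J_2(A^c\setminus M_2)-J_2(A^c)\nonumber\\
&\stackrel{(a)}{\leq}nC(h_2^2P_r)-J(A^c)+2\lambda_2\nonumber\\
&\stackrel{(b)}{=}nC(h_2^2P_r)-I(A;T^n|A^c)\nonumber\\
\label{User2}
&\qquad-\Lambda+2\lambda_2,
\end{align}
where $(a)$ uses (\ref{JBound}) and (\ref{Strong}), and $(b)$ uses $J(A^c)-J(\vec{m})=I(A;T^n|A^c)$. No message in $B$ is sent by user 1 or intended for it, so the same steps give
\begin{align}
H(M_1)-n\epsilon_n&\leq nC(h_1^2P_r)-I(B;T^n|B^c)\nonumber\\
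\label{User1}
&\qquad-\Lambda+2\lambda_1.
\end{align}

For $k\geq3$, put $A_{>k}=\bigcup_{l>k}A_l$, $B_{<k}=\bigcup_{3\leq l<k}B_l$ and
\begin{align*}
V_k=M_1\cup M_2\cup A_{>k}\cup B_{<k}.
\end{align*}
This set is disjoint from $M_k$ and contains every message sent by user $k$. Therefore
\begin{align}
H(M_k)-n\epsilon_n&\leq I(A_k,B_k;Y_k^n|V_k)\nonumber\\
&\stackrel{(c)}{\leq}I(A_k;T^n|V_k)\nonumber\\
&\qquad+I(B_k;T^n|V_k,A_k)+2\lambda_k\nonumber\\
&\stackrel{(d)}{\leq}I(A_k;T^n|A^c,A_{>k})\nonumber\\
\label{UserK}
&\qquad+I(B_k;T^n|B^c,B_{<k})+2\lambda_k.
\end{align}
Here $(c)$ is (\ref{Weak}) with the chain rule. Step $(d)$ holds because conditioning on further independent messages cannot decrease these mutual informations.

By the chain rule, the mutual informations in (\ref{UserK}) sum over $k\geq3$ to $I(A;T^n|A^c)+I(B;T^n|B^c)$. They cancel the negative terms in (\ref{User2}) and (\ref{User1}), leaving
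\begin{align}
\label{Total}
n(R_\Sigma-K\epsilon_n)\leq nC^\star+2\sum_{k=1}^K\lambda_k-2\Lambda.
\end{align}
Lemma \ref{Budget} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{Converse} remains true if the relay is given all messages and the past outputs of all users, since $X_i$ is then still a function of $\cH_{i-1}$.
\end{remark}

The bound is met by the two-way relaying scheme of Nam, Chung and Lee. By \cite[Theorem 1]{NCL}, restricted encoders at users 1 and 2 achieve
\begin{align}
\label{NCLRate}
R_{jk}=\min\left\{\tfrac12\Big[\ln\Big(\tfrac{h_j^2}{h_1^2+h_2^2}+h_j^2P\Big)\Big]^+,\,C(h_k^2P_r)\right\}
\end{align}
simultaneously for $(j,k)=(1,2)$ and $(2,1)$.

\begin{corollary}
\label{Exact}
If $|h_2|\geq2|h_3|$ and $h_2^2P\geq1+h_1^2P_r$, then
\begin{align*}
C_g=C_r=C(h_1^2P_r)+C(h_2^2P_r)
\end{align*}
for every $K\geq3$.
\end{corollary}
\begin{proof}
Under the power condition, both minima in (\ref{NCLRate}) are attained by their second argument.
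\end{proof}

For restricted encoders, the upper bound needs no condition on the gains.

\begin{corollary}
\label{Restricted}
For all gains and powers, $C_r\leq C^\star$.
\end{corollary}
\begin{proof}
Now $(\vec{m},X^n)$ is independent of the users' noises, so $\lambda_k=0$, $J(V)=I(X^n;T^n|V)$ and $J_k(V)=I(X^n;Y_k^n|V)$. Take $\tilde N=N_2$. Stochastic degradedness gives (\ref{Weak}) for $k\geq3$ and (\ref{Strong}) for $k=1,2$. Hence (\ref{Total}) holds again.
\end{proof}

\section{Lower Bound: Coding on the Past Noise}
\label{Lower}
We now show that the constant 2 in Theorem \ref{Converse} cannot be lowered. Assume that
\begin{align}
t\triangleq\frac{N_3}{4N_2}=\frac{h_2^2}{4h_3^2}<1.
\end{align}
Only users 1, 2 and 3 are active, and $R_{23}=R_{32}=0$.

The relay superimposes a signal for the pair $(1,2)$ on a signal for the pair $(1,3)$. It transmits in two phases, and it selects the second-phase codeword according to the noises that users 2 and 3 saw in the first. The selection costs rate at users 1 and 2, but it makes the interference partly cancel the noise of user 3.

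\subsection{Input distribution}
Boldface pairs such as $\vec{X}=(X,X')$ refer to the two phases. Fix $s,L,\beta,p>0$ and take independent variables
\begin{gather*}
\vec{U}\sim\cN(0,pI_2),\qquad \vec{Z}_j=(Z_j,Z_j')\sim\cN(0,N_jI_2),\\
S\sim\cN(0,L),\quad S_0\sim\cN(0,sN_2),\quad Z_r\sim\cN(0,1).
\end{gather*}
Define
\begin{gather}
\label{Feedback}
F=Z_2-\tfrac12Z_3+Z_r/\beta,\qquad \Delta=F+S_0,\\
\vec{S}=\big(S,\,L(S-\Delta)\big),\quad \vec{X}=\vec{U}+\vec{S},\quad \vec{Y}_j=\vec{X}+\vec{Z}_j.
\end{gather}
Let $\Gamma$ be the matrix with $\mathbb{E}[\vec{S}|\vec{S}+\vec{Z}_2]=\Gamma(\vec{S}+\vec{Z}_2)$, and put
\begin{align}
\vec{W}=(W,W')=\vec{S}+\Gamma\vec{U}.
\end{align}
Then $X$ is a function of $(\vec{U},W)$, which is independent of the noises. Also, $X'$ is a function of $(\vec{U},W')$, and $W'$ depends on the noises only through $F$. We take $p=P_r-\mathbb{E}\|\vec{S}\|^2$, which is positive for large $P_r$ and leaves both phases strictly below power $P_r$.

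\subsection{Codebook generation}
For each $(m_{13},m_{31})$, draw an i.i.d. word $\vec{U}^n$. For each $u=(m_{12},m_{21})$, draw $e^{n\rho}$ i.i.d. words $W^n(u,l)$. For each $(u,l)$, draw $e^{n\rho'}$ words $W'^n(u,l,l')$ from the memoryless law of $W'$ given $W^n(u,l)$. We require
\begin{align*}
\rho>I(W;\vec{U}),\qquad \rho'>I(W';\vec{U},F|W).
\end{align*}
Since $F$ is independent of $(\vec{U},W)$, the sum $\rho+\rho'$ can be made arbitrarily close to
\begin{align}
\label{Cost}
I(\vec{W};\vec{U},F)=I(\vec{W};\vec{U})+I(\vec{S};F).
\end{align}

\subsection{Encoding at the sources}
A round consists of the two phases, each of length $n$, with one extra channel use between them. During the first phase, users 2 and 3 forward their outputs with a delay of one symbol, sending $\beta Y_2/h_2$ and $-\beta Y_3/(2h_3)$. User 1 is silent. The relay divides its output by $\beta$ and subtracts $X/2$, which leaves $F$ of (\ref{Feedback}).

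During the second phase, the users send the messages of the next round by time division, and the relay decodes them in full. For fixed $P_r$, both uplink tasks are feasible once $P$ is large enough. The initial round carries no downlink data, and this loss vanishes as the number of rounds grows.

\subsection{Processing at the relay}
We use the likelihood encoder, in the following standard form of the soft-covering lemma \cite{Cuff,SongCuffPoor}. Let $(a^n,d^n)$ be i.i.d., and draw $e^{n\rho}$ words $b^n(l)$ independently from $\prod_ip(b_i|d_i)$. Choose $l$ with probability proportional to $\prod_ip(a_i|b_i(l),d_i)$. If $\rho>I(a;b|d)$, then the law of $(a^n,b^n(l),d^n)$, averaged over the codebook, is within $o(1)$ of the i.i.d. law in total variation.

The relay applies this first with $a=\vec{U}$, $b=W$ and constant $d$. This selects $l$, and the relay sends $X^n$. After receiving $F^n$, it applies it with $a=(\vec{U},F)$, $b=W'$ and $d=W$. This selects $l'$, and the relay sends $X'^n$.

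The selected words, the noises and the outputs are therefore within $o(1)$ of the i.i.d. law in total variation. A node that is about to exceed its energy budget stops transmitting. This enforces the power constraints, and it happens with vanishing probability.

\subsection{Decoding at the destinations}
Each user searches only among the words that agree with its own messages, using a threshold on the information density. User 3 decodes $m_{13}$ from the $\vec{U}$-words. User 2 decodes $m_{12}$ from the $\vec{W}$-words. User 1 first decodes $m_{31}$ from the $\vec{U}$-words, and then $m_{21}$ from the $\vec{W}$-words with $(\vec{Y}_1,\vec{U})$ as its output.

A word belonging to a wrong message is independent of the output against which it is tested. By the union bound, the error probability vanishes if
\begin{align*}
2R_{13}&<I(\vec{U};\vec{Y}_3),\qquad 2R_{31}<I(\vec{U};\vec{Y}_1),\\
2R_{12}&<I(\vec{W};\vec{Y}_2)-\rho-\rho',\\
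2R_{21}&<I(\vec{W};\vec{Y}_1,\vec{U})-\rho-\rho'.
\end{align*}
Fixing a good realization of the codebooks and of the random choices gives a deterministic code.

The vector $\vec{W}-\Gamma\vec{Y}_2=\vec{S}-\Gamma(\vec{S}+\vec{Z}_2)$ is independent of $\vec{U}$ and of $\vec{S}+\vec{Z}_2$, and hence of $\vec{Y}_2$. As in \cite{Costa}, it follows that
\begin{align*}
I(\vec{W};\vec{Y}_2)-I(\vec{W};\vec{U})=I(\vec{S};\vec{S}+\vec{Z}_2).
\end{align*}
Using (\ref{Cost}), the last two conditions become
\begin{align*}
2R_{12}&<I(\vec{S};\vec{S}+\vec{Z}_2)-I(\vec{S};F),\\
2R_{21}&<I(\vec{S};\vec{S}+\vec{Z}_1)-I(\vec{S};F).
\end{align*}
Both right-hand sides are positive for large $L$, because $I(\vec{S};F)=I(\Delta;F)$ does not depend on $L$. Adding the four conditions gives the following result.

\begin{theorem}
\label{Gain}
Let $|h_2|<2|h_3|$ and $t=h_2^2/(4h_3^2)$. Then
\begin{align*}
\gamma^\star(t)\triangleq\sup_{s>0}\frac14\ln\frac{s^2(s+4+t)}{(s+t)(s+1+t)^2}>0.
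\end{align*}
For every $\gamma<\gamma^\star(t)$ and every sufficiently large $P_r$, there is a $P_0$ such that
\begin{align*}
C_g\geq C^\star+\gamma\geq C_r+\gamma\qquad\text{for all }P\geq P_0.
\end{align*}
\end{theorem}
\begin{proof}
The numerator in the logarithm exceeds the denominator by $2(1-t)s^2-O(s)$, which is positive for large $s$. The sum-rate is evaluated in Appendix \ref{RateProof}. The second inequality is Corollary \ref{Restricted}.
\end{proof}

For example, if $|h_2|=|h_3|$, then $s=4$ gives a gain of more than $0.04$ bit.

\begin{remark}
In this scheme $R_{21}+R_{31}\leq C(h_1^2P_r)$, so $R_\Sigma>C^\star$ forces $R_{12}+R_{13}>C(h_2^2P_r)$. The degraded broadcast bound in \cite[Theorem 2]{CSA11} therefore fails for general encoders, since its proof does not account for feedback. That bound is not among the general upper bounds of \cite{CSA13}, and we do not use it.
\end{remark}

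\section{The Gap at Equal Powers}
\label{Equal}
Let $P=P_r$. If $|h_1|=|h_2|\geq2|h_3|$, then Theorem \ref{Converse} and (\ref{NCLRate}) give
\begin{align*}
\ln\big(\tfrac12+h_1^2P\big)\leq C_g\leq\ln\big(1+h_1^2P\big)
\end{align*}
for every $K$. The two-user lower bound of \cite{CSA11} is thus asymptotically optimal in this case. When $|h_1|>|h_2|$, user 2 alone cannot fill the downlink to user 1, and we let user 3 supply the missing uplink power.

\begin{theorem}
\label{EqualPower}
Let $K=3$, $P=P_r$ and $h_2^2<h_1^2<h_2^2+h_3^2$, with the gains fixed. As $P\to\infty$,
\begin{align}
\label{Baseline}
C^\star-O(P^{-1/2})\leq C_r\leq C^\star.
\end{align}
If $|h_2|\geq2|h_3|$, the same bounds hold for $C_g$. If $|h_2|<2|h_3|$, there is a $c_0>0$ such that $C_g\geq C^\star+c_0/\ln P$ for all large $P$.
\end{theorem}
\begin{proof}
The upper bounds are Corollary \ref{Restricted} and Theorem \ref{Converse}. For the lower bounds, we give a restricted scheme that leaves part of the uplink unused, and we run the scheme of Section \ref{Lower} in that part. See Appendix \ref{EqualProof}.
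\end{proof}

For these gains and $|h_2|\geq2|h_3|$, the high-power gap of $3/2$ bits in \cite{CSA11} is therefore replaced by a vanishing one.

\section{Summary}
\label{Summary}
We have shown that the sum-capacity of the Gaussian Y-channel with adaptive encoders is bounded by $C^\star$ at all powers if and only if $|h_2|\geq2|h_3|$, for any number of users. Under this condition we obtained the exact sum-capacity when $h_2^2P\geq1+h_1^2P_r$. We also obtained it to within a vanishing gap for three users at equal powers with $h_2^2\leq h_1^2<h_2^2+h_3^2$. When $|h_2|<2|h_3|$, adaptation strictly increases the sum-capacity at suitably large powers. We have not determined the size of this increase, nor the exact sum-capacity when the uplink is the bottleneck.

\appendices

\section{Proof of Lemma \ref{Compare}}
\label{CompareProof}
We use Talagrand's inequality \cite{Talagrand} on the real line: the monotone coupling $(Z,G)$ of a law $\nu$ with $\cN(0,N)$ satisfies
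\begin{align}
\label{T2}
\mathbb{E}(Z-G)^2\leq2N\,D_{\mathrm{KL}}\big(\nu\,\|\,\cN(0,N)\big).
\end{align}
We first treat one channel use.

\begin{lemma}
\label{Scalar}
Let $Z\sim\cN(0,N)$, and let $\Theta$ be a random vector with $\lambda=I(Z;\Theta)<\infty$. Let $E\sim\cN(0,1)$ be independent of $(Z,\Theta)$. Suppose that $N\geq2\tilde N$ or $N\leq\tilde N/2$. Then there is a function $\hat Z$ of $(Z,\Theta,E)$ that has law $\cN(0,\tilde N)$, is independent of $\Theta$, and satisfies
\begin{align*}
I(Z-\hat Z;\hat Z,\Theta)\leq\tfrac12\big[\ln(\tilde N/N)\big]^++2\lambda.
\end{align*}
\end{lemma}
\begin{proof}
Put $\mu=\min\{N,\tilde N\}$ and $d=|N-\tilde N|$, so that $\mu\leq d$. Since $\lambda<\infty$, the conditional distribution function $\Psi(\cdot|\Theta)$ of $Z$ is almost surely continuous. With $\Phi$ the standard normal distribution function, define
\begin{align*}
G=\sqrt N\,\Phi^{-1}\big(\Psi(Z|\Theta)\big).
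\end{align*}
Then $G\sim\cN(0,N)$ is independent of $\Theta$, and $Z$ is almost surely a function of $(G,\Theta)$. Given $\Theta$, the pair $(Z,G)$ is a monotone coupling. Averaging (\ref{T2}) over $\Theta$ gives $\mathbb{E}(Z-G)^2\leq2N\lambda$, that is,
\begin{align*}
\mathbb{E}[ZG]\geq N(1-\lambda).
\end{align*}

Set $\hat Z=(\mu/N)G+(\tilde N-\mu^2/N)^{1/2}E$. The pair $(G,\hat Z)$ is Gaussian and independent of $\Theta$. Moreover, $\Var\hat Z=\tilde N$ and $\Var(G|\hat Z)=N-\mu^2/\tilde N=d\mu/\tilde N$. We have
\begin{align*}
\mathbb{E}(Z-\hat Z)^2=N+\tilde N-\tfrac{2\mu}{N}\mathbb{E}[ZG]\leq d+2\mu\lambda.
\end{align*}
The Gaussian entropy bound, $\ln(1+x)\leq x$ and $\mu\leq d$ now give
\begin{align}
\label{HUp}
h(Z-\hat Z)\leq\tfrac12\ln(2\pi ed)+\lambda.
\end{align}
On the other hand,
\begin{align}
h(Z-\hat Z|\hat Z,\Theta)&=h(Z)-\lambda-I(Z;\hat Z|\Theta)\nonumber\\
&\geq h(G)-\lambda-I(G;\hat Z)\nonumber\\
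\label{HLow}
&=\tfrac12\ln(2\pi ed\mu/\tilde N)-\lambda,
\end{align}
where the inequality is data processing. Subtracting (\ref{HLow}) from (\ref{HUp}) proves the lemma.
\end{proof}

Now fix a user $k$ with $N_k\geq2\tilde N$ or $N_k\leq\tilde N/2$. Let $E^n$ be i.i.d. $\cN(0,1)$ and independent of $\cH_n$. We leave the operation of the code unchanged and construct $\hat T_n,\hat T_{n-1},\dots,\hat T_1$ in this order. The induction hypothesis at step $i$ is that $\hat T_{i+1}^n$ is a function of $(\cH_n,E_{i+1}^n)$ and that
\begin{align}
\label{Induction}
(\cH_i,\hat T_{i+1}^n)\stackrel{d}{=}(\cH_i,T_{i+1}^n).
\end{align}
This is trivial for $i=n$.

At step $i$, put $\Theta_i=(\cH_{i-1},\hat T_{i+1}^n)$. By (\ref{Induction}) and the independence of $Z_{ki}$ and $\cH_{i-1}$,
\begin{align}
\label{LambdaI}
I(Z_{ki};\Theta_i)=I(Z_{ki};T_{i+1}^n|\cH_{i-1}),
\end{align}
which is finite by Lemma \ref{Budget}. Apply Lemma \ref{Scalar} to $(Z_{ki},\Theta_i,E_i)$ to obtain $\hat Z_i$, and set $\hat T_i=X_i+\hat Z_i$.

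The variable $\hat Z_i$ is $\cN(0,\tilde N)$ and independent of $(\cH_{i-1},\hat T_{i+1}^n)$, just as $\tilde Z_i$ is $\cN(0,\tilde N)$ and independent of $(\cH_{i-1},T_{i+1}^n)$. Since $X_i$ is a function of $\cH_{i-1}$, (\ref{Induction}) holds with $i-1$ in place of $i$. At the end we have
\begin{align}
\label{SameLaw}
(\vec{m},\hat T^n)\stackrel{d}{=}(\vec{m},T^n).
\end{align}

Let $D_i=Y_{ki}-\hat T_i=Z_{ki}-\hat Z_i$. Then
\begin{align}
I(D^n;\hat T^n,\vec{m})&\stackrel{(a)}{\leq}\sum_{i=1}^nI(D_i;\hat T^n,\vec{m},D^{i-1})\nonumber\\
&\stackrel{(b)}{\leq}\sum_{i=1}^nI(D_i;\hat Z_i,\Theta_i,E^{i-1})\nonumber\\
&\stackrel{(c)}{=}\sum_{i=1}^nI(D_i;\hat Z_i,\Theta_i)\nonumber\\
\label{CouplingCost}
&\stackrel{(d)}{\leq}\tfrac n2\big[\ln(\tilde N/N_k)\big]^++2\lambda_k,
\end{align}
where
\begin{itemize}
\item[$(a)$] follows from the chain rule;
\item[$(b)$] holds because $(\hat Z_i,\Theta_i)$ determines $(\cH_{i-1},\hat T_i^n)$, and each $(\hat T_l,D_l)$ with $l<i$ is a function of $(\cH_l,\hat T_{l+1}^n,E_l)$;
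\item[$(c)$] holds because $(D_i,\hat Z_i,\Theta_i)$ is a function of $(\cH_n,E_i^n)$, which is independent of $E^{i-1}$;
\item[$(d)$] follows from Lemma \ref{Scalar} and (\ref{LambdaI}).
\end{itemize}

If $N_k\geq2\tilde N$, the first term in (\ref{CouplingCost}) is zero. Since $Y_k^n=\hat T^n+D^n$,
\begin{align*}
I(M;Y_k^n|V)&\leq I(M;\hat T^n|V)+I(M;D^n|\hat T^n,V)\\
&\leq I(M;\hat T^n|V)+I(D^n;\hat T^n,\vec{m}).
\end{align*}
With (\ref{SameLaw}) and (\ref{CouplingCost}), this is (\ref{Weak}).

If $N_k\leq\tilde N/2$, the first term in (\ref{CouplingCost}) equals $h(\tilde Z^n)-h(Z_k^n)$. We have
\begin{align*}
h(\hat T^n|V)&=h(Y_k^n|D^n,V)+I(D^n;\hat T^n|V)\\
&\leq h(Y_k^n|V)+I(D^n;\hat T^n,\vec{m}).
\end{align*}
With (\ref{SameLaw}) and (\ref{CouplingCost}), this is (\ref{Strong}).

\section{The Sum-Rate in Theorem \ref{Gain}}
\label{RateProof}
Let $\bar R$ be the supremum of the sum-rates allowed by the four decoding conditions. We use
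\begin{align*}
I(\vec{U};\vec{Y}_j)&=h(\vec{Y}_j)-h(\vec{S}+\vec{Z}_j),\\
I(\vec{S};\vec{S}+\vec{Z}_j)&=h(\vec{S}+\vec{Z}_j)-h(\vec{Z}_j)+I(\vec{S};\vec{Z}_j).
\end{align*}
The vector $\vec{S}$ is equivalent to $(S,\Delta)$, and $S$ is independent of $\Delta$ and of the noises. Hence $I(\vec{S};\vec{Z}_1)=0$, $I(\vec{S};\vec{Z}_2)=I(\Delta;Z_2)$ and $I(\vec{S};F)=I(\Delta;F)$. Also $h(\vec{Y}_j)\geq h(\vec{U})=\ln(2\pi ep)$. Adding the four conditions therefore yields
\begin{align}
2\bar R&\geq\ln\frac{p}{N_1}+\ln\frac{p}{N_2}+h(\vec{S}+\vec{Z}_2)-h(\vec{S}+\vec{Z}_3)\nonumber\\
\label{SumRate}
&\qquad+I(\Delta;Z_2)-2I(\Delta;F).
\end{align}
For fixed $s$, $L$ and $\beta$, the first two terms equal $2C^\star-o(1)$ as $P_r\to\infty$. The remaining terms do not depend on $P_r$.

Subtracting $L$ times the first coordinate of $\vec{S}+\vec{Z}_j$ from the second gives
\begin{align*}
h(\vec{S}+\vec{Z}_j)=\ln L+h\big(S+Z_j,\ \Delta+Z_j-Z_j'/L\big).
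\end{align*}
As $L\to\infty$, the covariance determinant of this last pair is $L\big(\Var(\Delta+Z_j)+o(1)\big)$. Consequently,
\begin{align*}
h(\vec{S}+\vec{Z}_2)-h(\vec{S}+\vec{Z}_3)\to\frac12\ln\frac{\Var(\Delta+Z_2)}{\Var(\Delta+Z_3)}.
\end{align*}
As $\beta\to\infty$, the variances, in units of $N_2$, tend to
\begin{align*}
\Var\Delta&=s+1+t,&\Var(\Delta|F)&=s,\\
\Var(\Delta+Z_2)&=s+4+t,&\Var(\Delta|Z_2)&=s+t,\\
\Var(\Delta+Z_3)&=s+1+t.
\end{align*}
The last four terms of (\ref{SumRate}) thus tend to
\begin{align*}
\frac12\ln\frac{s+4+t}{s+1+t}+\frac12\ln\frac{s+1+t}{s+t}-\ln\frac{s+1+t}{s},
\end{align*}
which is twice the expression maximized in $\gamma^\star(t)$. Given $\gamma<\gamma^\star(t)$, we can therefore fix $s$, and then large $L$ and $\beta$, so that $\bar R>C^\star+\gamma$ for all large $P_r$.

\section{Proof of Theorem \ref{EqualPower}}
\label{EqualProof}
Put $\ell=\frac12\ln(h_1^2P)$ and $\delta=\frac12\ln(h_1^2/h_2^2)>0$. The assumption on the gains lets us fix $\tau$ with
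\begin{align}
\label{Tau}
\max\{\tfrac12,\,1-h_3^2/h_1^2\}<\tau<h_2^2/h_1^2.
\end{align}
Let $Q=(h_1^2P)^\tau/h_1^2$ and $\eta=1/(2h_3^2Q)=O(P^{-1/2})$. For large $P$, consider the rates
\begin{gather}
R_{21}=\tau\ell,\qquad R_{12}=\tau\ell-\delta,\nonumber\\
\label{BaseRates}
R_{13}=R_{31}=(1-\tau)\ell-\eta.
\end{gather}
Their sum is $2\ell-\delta-2\eta=C^\star-O(P^{-1/2})$.

\emph{Uplink.} We use the lattice code of \cite[Sec. IV-A]{NCL}. If two users are received with powers $q_1,q_2>1$ and send at rates $\frac12\ln q_1$ and $\frac12\ln q_2$, the relay can decode an index which, together with either message, determines the other. The rate of the index is the larger of the two rates.

Let $\kappa=c/\ell$, where $c>0$ is a constant to be chosen. The pair $(1,2)$ uses this code for a fraction $(1-\kappa)\tau$ of the time, producing an index $u_{12}$. The pair $(1,3)$ uses it for a fraction $(1-\kappa)(1-\tau)$, producing $u_{13}$.

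To carry the rates (\ref{BaseRates}), or a common fraction of them, every active user needs a rate of at most $\ell/(1-\kappa)$ per use. It thus needs a received power of at most $\theta h_1^2P$, where $\theta=e^{2c/(1-\kappa)}$. In the first slot, user 1 needs a rate of at most $\ell/(1-\kappa)-\delta$, and so a received power of at most $\theta h_2^2P$. The average transmit powers of users 1, 2 and 3 are then at most $\theta P$ times
\begin{align*}
\tau\frac{h_2^2}{h_1^2}+1-\tau,\qquad \tau\frac{h_1^2}{h_2^2},\qquad (1-\tau)\frac{h_1^2}{h_3^2},
\end{align*}
respectively. All three numbers are below 1 by (\ref{Tau}) and $h_2^2<h_1^2$. For small enough $c$ and all large $P$, each user therefore retains a fixed positive fraction of its energy, and a fraction $\kappa$ of the uplink time is unused.

\emph{Downlink.} The relay superimposes a Gaussian codeword of power $P-Q$ for $u_{13}$ and one of power $Q$ for $u_{12}$. All three users can decode and remove the first, since
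\begin{align*}
\frac12\ln\frac{1+h_3^2P}{1+h_3^2Q}>\frac12\ln\frac PQ-\eta=R_{13}.
\end{align*}
Users 1 and 2 then decode $u_{12}$, each searching among the values compatible with its own message. This succeeds because $C(h_1^2Q)>R_{21}$ and $C(h_2^2Q)>R_{12}$. The encoders are restricted, which proves the lower bound in (\ref{Baseline}).

\emph{Adaptation.} Suppose that $|h_2|<2|h_3|$. Fix $\gamma\in(0,\gamma^\star(t))$, and fix $s$, $L$ and $\beta$ as in Appendix \ref{RateProof}. Run the scheme of Section \ref{Lower} at sum-rate $C^\star+\gamma$ for a fraction $\alpha=\kappa/3$ of the downlink time. Run the restricted scheme for the rest, with its rates multiplied by $1-\alpha$.

The adaptive scheme needs the uplink for two tasks. Its feedback, sent alongside its first phase, takes a fraction $\alpha/2$ of the time at power $O(P)$. Its messages have total rate $\alpha(2\ell+O(1))$ and are sent in the preceding block by time division at power $P$. Every uplink has capacity $\ell+O(1)$, so this takes a fraction $(2+o(1))\alpha$.

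For large $P$, the two tasks fit in the unused fraction $\kappa=3\alpha$. They add only $O(\kappa P)=o(P)$ to the average power of each user, which the retained energy covers. The resulting sum-rate is
\begin{align*}
C^\star+\frac{c\gamma}{3\ell}-O(P^{-1/2}),
\end{align*}
and this is at least $C^\star+c_0/\ln P$ for some $c_0>0$ and all large $P$.

\end{document}
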